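# A Direct Proof that Introducing Delays in Multi-Agent Path Finding Is Hard

Claude

*Autonomous unpublished manuscript*

## Abstract

A colliding Multi-Agent Path Finding (MAPF) plan can often be repaired by making agents wait along their paths. Kottinger et al. proved that minimizing the number of added waits is NP-complete and APX-hard. We give a simpler proof, directly from 3SAT. A formula with $m$ clauses becomes a plan with $k\ge 3$ agents per clause, and the cheapest repair costs exactly $3m+ku^*$, where $u^*$ is the least number of clauses that an assignment falsifies. The analysis amounts to adding up $k$ distinct integers. Taking $k=3$ gives their theorem, with APX-hardness inherited from Max-3SAT. Taking $k$ large shows that every constant-factor approximation is NP-hard, using only the NP-hardness of 3SAT.

## 1 Introduction

In Multi-Agent Path Finding (MAPF), agents travel on a graph from their sources to their goals and must not collide. When some agents fall behind schedule, a safe plan may stop being safe. Kottinger et al. (2024) proposed to keep the routes and restore safety by inserting as few waiting steps as possible. They named this problem *Avoiding Collisions by Introducing Delays* (ACID), and proved that it is NP-complete and APX-hard.

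The obstacle in a hardness proof is that an agent may wait anywhere, so its lateness changes along its path. Our proof measures the lateness of each agent at a single vertex. The following example contains the idea.

**Example 1 (A missed slot).** One hundred agents must pass through a common vertex. Three are due there at time $T$, and the others at times $T+3,\dots,T+99$. If one of the first three is on time, the other two can use the free slots $T+1$ and $T+2$, at a cost of 3 delays. If all three are late, slot $T$ is lost. The best available slots are then $T+1,\dots,T+100$, and the cost is at least 103.

Such a vertex tests whether at least one of three agents is on time, so it acts as a clause. This leads to our two contributions:

- We prove the theorem of Kottinger et al. with one construction and one counting argument, starting from 3SAT and Max-3SAT.
- The same argument shows, without the PCP theorem, that ACID is NP-hard to approximate within any constant factor, even on plans that can be repaired.

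**Related Work:** The closest work, and the only earlier proof of the theorem that we know, is that of Kottinger et al. (2024). They reduce from Minimum Sum Coloring (MSC) and read the delay of an agent as a color. To make this color well defined, they repeat a block of path crossings more times than the budget allows delays. They then find a block without delays and argue that all later delays can be dropped. Their inapproximability result is inherited from that of MSC, which rests on the PCP theorem. Larger ratios can also be obtained that way, from the results of Bar-Noy et al. (1998).

Our proof needs no repeated blocks, no modification of a given repair, and no result about coloring. It shows that a $(1+\varepsilon)$-approximation is NP-hard from the NP-hardness of 3SAT alone. The PCP theorem enters only the formal statement that every problem in APX reduces to ACID, through the standard APX-completeness of Max-3SAT.

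Several ingredients are borrowed. From Kottinger et al. we take the path crossings and the argument for membership in NP (Lemma 1). One of their examples also uses a train of agents to make a delay expensive. Placing opposite literal occurrences in conflict goes back to Karp (1972). Widening a gap with a stream of small jobs is a known device in scheduling (Kellerer, Tautenhahn, and Woeginger 1999).

Hardness is also known for neighboring problems. Abrahamsen et al. (2023) study feasibility when agents move one at a time along given paths. Bayen, Goodman, and Vinitsky (2018) reduce a variant of Max-2SAT to a problem in which routes are chosen and agents wait only before departure. Fioravantes et al. (2025) reduce 3SAT to preserving the makespan after a malfunction. Their construction is much larger than ours, and it already encodes truth values by unit delays.

## 2 Problem Statement

Let $G=\langle V,E\rangle$ be a directed graph with a self-loop at every vertex. An agent following a path $\pi=v_0v_1\dots v_\ell$, of *length* $\ell$, is at $v_t$ at time $t$ and stays at $v_\ell$ afterwards. A *plan* $P=\{\pi_1,\dots,\pi_n\}$ has one path for each of $n$ agents, and $\|P\|$ is the sum of their lengths.

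Two agents have a *vertex collision* if they occupy the same vertex at the same time. They have an *edge collision* if they exchange two distinct vertices in one step. A plan with neither kind of collision is *non-colliding*.

A *delay* inserts one more copy of a vertex next to an occurrence of it in a path. A *repair* of $P$ is a non-colliding plan obtained from $P$ by delays, and its *cost* is the number of delays inserted.

**Problem 1 (ACID).** Given $G$, a plan $P$ and a budget $D\in\mathbb N$, decide whether $P$ has a repair of cost at most $D$.

The optimization variant asks for a repair of minimum cost, which we denote by $\mathrm{OPT}$.

We use two standard facts about CNF formulas with at most three literals per clause. Deciding satisfiability (3SAT) is NP-hard (Karp 1972), and maximizing the number of satisfied clauses (Max-3SAT) is APX-complete (Ausiello et al. 1999, Chapter 8). By repeating literals, we may assume that each clause has exactly three literal occurrences.

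To prove APX-hardness it suffices to give an *L-reduction* from Max-3SAT (ibid.). This is a pair of polynomial-time maps, one taking instances forward and one taking solutions back. The first may increase the optimum by at most a constant factor. The second may increase the additive error of a solution by at most a constant factor.

## 3 Computational Complexity of ACID

We first check that optimal repairs are short.

**Lemma 1.** *In a minimum-cost repair of $P$, every path has length at most $\|P\|$.*

*Proof.* Suppose that in some step, before all paths have ended, every unfinished agent performs an inserted delay. Deleting these delays only removes a repeated configuration, so it gives a cheaper repair. Hence in each step some agent performs a step of its original path, and there are only $\|P\|$ of those. ∎

**Theorem 1.** *ACID is NP-complete, and its optimization variant is APX-hard. Moreover, for every constant $\rho\ge1$ it is NP-hard to find a repair of cost at most $\rho\cdot\mathrm{OPT}$. All three hardness results hold for plans that have a repair.*

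*Proof.* By Lemma 1, a minimum-cost repair is a certificate of polynomial size, so ACID is in NP.

**The construction.** Let $\varphi$ be a formula with $m\ge1$ clauses, and let $k\ge3$ be an integer. Call two literal occurrences *opposite* if one is the negation of the other. List all pairs of opposite occurrences as $p_1,\dots,p_q$, and put $T=q+2$.

Each clause gets $k$ agents, and each agent $a$ has an *offset* $r_a$. Three of them are *literal agents*, one for each occurrence in the clause, with offset $0$. The other $k-3$ are *followers*, with offsets $3,\dots,k-1$.

Agent $a$ has a simple path of length $T+r_a+1$. Its vertices are *private*, meaning that they lie on no other path, with two exceptions (see Figure 1):

- For each $j$, the two agents of $p_j$ share a *crossing* $c_j$, where both are due at time $j$.
- The $k$ agents of a clause share their next-to-last vertex, the *gate* of the clause. Thus $a$ is due at its gate at time $T+r_a$.

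The plan $P$ consists of these paths, and $G$ is their union with self-loops added. Both can be built in time polynomial in $m$ and $k$. Two paths share at most one crossing and one gate, and these are not consecutive. Hence no choice of delays causes an edge collision.

| Agent / time | 0 | 1 | 2 | 3 | 4 | 5 | 6 | 7 | 8 |
|---|---|---|---|---|---|---|---|---|---|
| $x$ | • | $c_1$ | • | • | $\gamma_1$ | • | | | |
| $y$ | • | • | $c_2$ | • | $\gamma_1$ | • | | | |
| $z$ | • | • | • | • | $\gamma_1$ | • | | | |
| follower | • | • | • | • | • | • | • | $\gamma_1$ | • |
| $\neg x$ | • | $c_1$ | • | • | $\gamma_2$ | • | | | |
| $\neg y$ | • | • | $c_2$ | • | $\gamma_2$ | • | | | |
| $w$ | • | • | • | • | $\gamma_2$ | • | | | |
| follower | • | • | • | • | • | • | • | $\gamma_2$ | • |

*Figure 1: The plan for $(x\vee y\vee z)\wedge(\neg x\vee\neg y\vee w)$ with $k=4$. Here $T=4$, the gates are $\gamma_1$ and $\gamma_2$, and each dot is a private vertex.*

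**From assignments to repairs.** Take an assignment that falsifies $u$ clauses. We never delay the followers. The three literal agents of a clause receive

- $0$, $1$ and $2$ delays if the clause is satisfied, with the $0$ going to a true literal;
- $1$, $2$ and $k$ delays otherwise.

Every agent of a false literal receives at least one delay, and it spends exactly one at its source. All other delays are spent at the private vertex just before the gate.

The true agent of $p_j$ is then at $c_j$ only at time $j$, and the false one only at time $j+1$. The agents of a clause pass their gate one by one, at times $T,\dots,T+k-1$ or at times $T+1,\dots,T+k$. So we have a repair, and its cost is $3m+ku$.

**From repairs to assignments.** Take any repair, of cost $D$. Call a literal agent *punctual* if it reaches its gate at time $T$, that is, with no delay on the way. The two agents of $p_j$ cannot both be punctual, since they would collide at $c_j$. We can therefore make the literals of all punctual agents true, and set the remaining variables arbitrarily. Let $u$ be the number of clauses that this assignment falsifies.

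Fix a clause, and let $T+t_a$ be the time at which its agent $a$ first reaches the gate. This agent has been delayed at least $t_a-r_a$ times. The $k$ numbers $t_a$ are distinct nonnegative integers, so the number of delays of the agents of this clause is at least
$$\sum_a t_a-\sum_a r_a\;\ge\;\sum_{i=0}^{k-1}i-\sum_{i=3}^{k-1}i\;=\;3 .$$
If the clause is falsified, it has no punctual agent. The $t_a$ are then distinct *positive* integers, and the bound rises by $k$. Summing over the clauses gives
$$D\ \ge\ 3m+ku. \tag{1}$$

**Hardness.** Let $u^*$ be the least number of clauses falsified by an assignment. The two directions show that $P$ has a repair and that
$$\mathrm{OPT}=3m+ku^*. \tag{2}$$

For NP-hardness, take $k=3$. By (2), the budget $3m$ suffices exactly when $\varphi$ is satisfiable.

For the factor $\rho$, take $k=\lceil 3\rho m\rceil$. If $\varphi$ is satisfiable, a $\rho$-approximate repair costs at most $3\rho m\le k$. Otherwise every repair costs more than $k$. A $\rho$-approximation therefore decides 3SAT.

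For APX-hardness, take $k=3$ again. The all-true or the all-false assignment satisfies at least half of the clauses, so $u^*\le m/2$. Now (1) and (2) give
$$\mathrm{OPT}\le 9\,(m-u^*)\qquad\text{and}\qquad u-u^*\le \tfrac13\,(D-\mathrm{OPT}).$$
Here $m-u^*$ is the Max-3SAT optimum, and $u-u^*$ is the error of the assignment read from the repair. This is an L-reduction. ∎

**Remark 1 (Polynomial factors).** Fix $0<\delta<1$ and take $k=(3m)^{\lceil2/\delta\rceil}$. The plan has $n=km$ agents, and $3m\cdot n^{1-\delta}\le 3m^2k^{1-\delta}\le k$. The argument for $\rho$ thus shows that approximation within $n^{1-\delta}$ is NP-hard as well.

**Remark 2 (Other conventions).** All goals are private, so the proof also applies when agents disappear at their goals. Theorem 1 remains true if the input may omit some self-loops, or may limit the delays per agent or per vertex. These variants contain ACID as a special case, and Lemma 1 still holds for them because its proof only deletes delays.

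## 4 Conclusion

The hardness of ACID comes from two simple interactions. A crossing prevents two opposite literals from both being on time, and a gate charges $k$ extra delays when no literal of its clause is on time. The resulting identity $\mathrm{OPT}=3m+ku^*$ gives NP-hardness, APX-hardness, and an elementary proof that no polynomial-time constant-factor approximation exists unless P = NP.
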